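# The Cost of Private Mailboxes in Actor Communicating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the complexity of verifying an *Actor Communicating System* (ACS) without merging its mailboxes. ACS are the finite-control models of Erlang programs introduced by D'Osualdo, Kochems and Ong. Their standard semantics forgets the order of messages and also merges the mailboxes of all processes in a class; coverability is then EXPSPACE-complete. We keep the first abstraction and drop the second: every process owns an unordered mailbox, and a send delivers to an arbitrary existing process of the addressed class. We prove that coverability becomes complete for $\mathbf F_{\omega+1}$, the class of iterated Ackermann time. Hardness holds with a single class, where a sender has no control at all over the recipient. The problem is thus strictly harder than coverability for reset nets, and strictly easier than coverability for $\nu$-Petri nets.

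## 1. Introduction

This paper is about the mailboxes of Actor Communicating Systems. D'Osualdo, Kochems and Ong [2] prove an Erlang program safe by abstracting it to an ACS, in which unboundedly many finite-control processes are sorted into finitely many *pid-classes*. A process can spawn another process, read from its mailbox, or send a message to a class.

They turn an ACS into a vector addition system (VAS) by discarding two kinds of information: the order of the messages in a mailbox, and which process of a class holds which message. The first step is forced, since Erlang's ordered mailboxes are Turing powerful. The second is a choice, and it causes false alarms: a freshly restarted worker can read the mail of its predecessor. We ask what it costs to undo that choice.

> *How hard is coverability for an ACS when every process keeps its own unordered mailbox?*

**Challenges.** One might expect little to change, as a sender still cannot choose the recipient. Indeed, private mailboxes add essentially one constraint: *a process cannot receive a message that was sent before it was spawned.*

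Known results locate the problem only roughly. Replacing a process resets its mailbox, which gives Ackermann ($\mathbf F_\omega$) hardness [10, 12]. Treating each process as a name gives a $\nu$-Petri net, for which coverability is $\mathbf F_{\omega\cdot2}$-complete [6]. Infinitely many classes lie between these bounds. We show that neither is tight: the problem is $\mathbf F_{\omega+1}$-complete (Theorem 1).

**Bounding the length of runs.** We postpone the choice of recipient until a message is read. A configuration becomes a word, listing processes and messages in order of creation. If many identical processes precede many identical messages, then for the purposes of a short run both are available without limit. There are only finitely many kinds of such unlimited supply. An induction over them, in the style of Rackoff [9], costs a bounded number of Ackermann applications per step (Theorem 2).

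**Generating hard instances.** We store a long vector of numbers in mailboxes, although messages may be delivered to the wrong process. If the entries are written in decreasing order, misdelivery can only lower the sorted vector lexicographically. This suffices to compute an Ackermann function of a run-time value, and its inverse, so that errors never help. Nesting these computations gives the lower bound (Theorem 3).

**Outline.** Section 2 defines the private semantics and states the main theorem. Section 3 introduces the word semantics. Sections 4 and 5 give the two bounds. Section 6 draws consequences, and Section 7 discusses related work. The longer calculations are in the appendices.

**Notation.** Vectors are compared componentwise by $\le$, and lexicographically by $\le_{\rm lex}$ with the first entry most significant. We write $\|\mathbf a\|$ for the largest entry of $\mathbf a$, and $f^k$ for the $k$-th iterate of $f$. The fast-growing functions we need are
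$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\omega(x)=F_{x+1}(x).$$
Each is strictly increasing and satisfies $F_\alpha(x)>x$.

The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$, where $p$ is computable in time $F_\beta^c$ for some $\beta<\alpha$ and constant $c$. Hardness refers to reductions with the same resources as $p$. We use three facts from Schmitz [11, Sections 2.3, 4 and 5], for $\alpha\ge\omega$.

- **(F1)** A problem is in $\mathbf F_\alpha$ if it can be solved by computing $F_\alpha(p(n))$ and then running nondeterministically for a time elementary in that value.
- **(F2)** Halting is $\mathbf F_\alpha$-hard for deterministic Minsky machines $\mathcal C$ whose counters are promised to sum to at most $F_\alpha(|\mathcal C|)$.
- **(F3)** If $\beta<\alpha$, no $\mathbf F_\alpha$-hard problem is decidable in time $F_\beta^c$ for a constant $c$.

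## 2. Actor Communicating Systems with Private Mailboxes

We recall the definition from [2]. To lighten notation, we tag each state and each message with its pid-class.

**Definition 1.** An *ACS* has finite sets $P$ of pid-classes, $Q$ of states and $M$ of messages, a map $\mathrm{cl}\colon Q\uplus M\to P$, and an initial state $q_0$. It has finitely many rules $q\xrightarrow{\ell}q'$ with $\mathrm{cl}(q)=\mathrm{cl}(q')$. The label $\ell$ is $\tau$, or $?m$ with $\mathrm{cl}(m)=\mathrm{cl}(q)$, or $!m$, or $\nu q''$.

The *VAS semantics* of [2] has one counter for each state and one for each message. The semantics we study keeps the mailboxes apart.

**Definition 2 (Private semantics).** A *process* is a pair $(q,\mu)$ of a state and a mailbox $\mu\in\mathbb N^M$. A *configuration* is a finite multiset of processes, initially $\{(q_0,\mathbf 0)\}$. In a step, one process, the *actor*, follows a rule $q\xrightarrow{\ell}q'$ from its state $q$, with this side effect:

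- $\tau$: none;
- $?m$: one $m$ is removed from the actor's mailbox, which must contain one;
- $!m$: one $m$ is added to the mailbox of some existing process of class $\mathrm{cl}(m)$, possibly the actor;
- $\nu q''$: a process $(q'',\mathbf 0)$ is added.

Processes are never removed; a terminated process stays in a state without rules.

A configuration *covers* a target configuration if the target's processes can be mapped injectively to processes with the same states and componentwise larger or equal mailboxes. *Coverability* asks whether some reachable configuration covers a given target.

**Example 1 (Restarted worker).** A supervisor follows
$$q_0\xrightarrow{\nu\,\mathsf{old}}q_1\xrightarrow{!\mathsf{stop}}q_2\xrightarrow{\nu\,\mathsf{new}}q_3 .$$
The worker class has the rules $\mathsf{old}\xrightarrow{?\mathsf{stop}}\mathsf{done}$ and $\mathsf{new}\xrightarrow{?\mathsf{stop}}\mathsf{error}$. The VAS semantics reaches $\mathsf{error}$. The private semantics does not, because the second worker does not exist when $\mathsf{stop}$ is sent.

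**Theorem 1 (Complexity of coverability).** *Coverability for ACS under the private semantics is $\mathbf F_{\omega+1}$-complete. It is hard already for ACS with one pid-class.*

It is enough to consider *goal reachability*: given a state $q_f$, the *goal*, can some process enter it? This is coverability of $\{(q_f,\mathbf 0)\}$.

**Lemma 1.** *Coverability reduces to goal reachability, in polynomial time if the target is written in unary.*

*Proof.* Let the target consist of $(q_i,\mu_i)$ for $1\le i\le r$. We may assume that $\mu_i$ contains only messages of class $\mathrm{cl}(q_i)$. Start from a monitor, in a new class, that spawns $q_0$, receives $\mathsf{done}_1,\dots,\mathsf{done}_r$ and enters the goal. From each $q_i$ add a path through fresh states that receives the messages of $\mu_i$, sends $\mathsf{done}_i$ and terminates.

From a covering configuration, the matched processes can run these paths. Conversely, if the goal is reached, then $r$ distinct processes have completed them. Erasing all added steps leaves a run of the original ACS that covers the target. ∎

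## 3. A Word Semantics for ACS

Fix an ACS and a goal $q_f$. We describe configurations by words over $E\uplus M$, where $E=Q\times2^M$. A letter $(q,X)\in E$ is a process in state $q$ with *credit* $X$: it may receive the messages in $X$ for free. Real processes have empty credit. Other credits are needed for the induction in Section 4.

**Definition 3 (Word semantics).** A step chooses an occurrence of a letter $(q,X)$, the actor, and a rule $q\xrightarrow{\ell}q'$. The actor becomes $(q',X)$, with this side effect:

- $\tau$: none;
- $?m$: none if $m\in X$; otherwise an occurrence of $m$ *to the right of the actor* is deleted;
- $!m$: a process occurrence of class $\mathrm{cl}(m)$ is named as *witness*, and $m$ is appended to the word;
- $\nu q''$: the letter $(q'',\emptyset)$ is appended.

A word is *final* if it contains a process in state $q_f$. Let $\delta(w)\in\mathbb N\cup\{\infty\}$ be the length of a shortest run from $w$ to a final word.

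Occurrences keep their identity along a run. In Example 1 the supervisor's three steps produce $q_3\ \mathsf{old}\ \mathsf{stop}\ \mathsf{new}$, with empty credits omitted.

**Lemma 2 (Lazy delivery).** *The private semantics reaches the goal in $k$ steps if and only if the word $(q_0,\emptyset)$ reaches a final word in $k$ steps.*

*Proof.* Given a private run, list its processes and unread messages in order of creation. Each message is younger than its holder, so every step is a word step. Given a word run, deliver each message to the process that eventually deletes it, or to the witness if there is none. In both cases the recipient has the right class and exists when the message is sent. ∎

Thus the VAS semantics differs from the private one, as far as goals are concerned, only by omitting the witness and the words "to the right of the actor".

Consider a run $\rho$ of length $k$ from $w$ to a final word, and fix a process that ends in the goal. An occurrence in $w$ is *used* if it is that process, an actor, a witness or a deleted message. At most $2k+1$ occurrences are used. A reception is *old* if it is on credit or deletes a letter of $w$. Only processes of $w$ make old receptions.

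**Lemma 3 (Replay).** *Let $p\mapsto p'$ be a state-preserving injection from the used processes of $w$ to the processes of a word $w'$. Suppose that for each old reception of a message $m$ by a process $p$, either*

1. *$m$ belongs to the credit of $p'$, or*
2. *the reception is assigned an occurrence of $m$ in $w'$ to the right of $p'$,*

*and that no occurrence is assigned twice. Then $\delta(w')\le k$.*

*Proof.* Apply the rules of $\rho$ in order, with $p'$ in the role of $p$. The same letters are appended in the same order, to the right of all letters of $w'$. A reception covered by the new actor's credit deletes nothing. Any other reception deletes its assigned letter if it is old, and the corresponding appended letter otherwise. Every step is therefore enabled, and the last word is final. ∎

Write $w\preceq w'$ if there is a letter-preserving injection from the positions of $w$ to those of $w'$ such that, whenever a process precedes a message, the same holds of their images. In particular $w\preceq w'$ when $w$ is a (scattered) subword of $w'$. By Lemma 3, $w\preceq w'$ implies $\delta(w')\le\delta(w)$.

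## 4. Bounding the Length of Runs

A *supply* is a set $S\subseteq E$. We measure the distance to the goal when the processes in $S$ are available in any number:
$$\delta_S(w)=\min_{z\in S^*}\delta(wz).$$
Then $\delta_\emptyset=\delta$, and $\delta_E$ is identically $0$.

**Lemma 4.** *For every supply $S$:*

1. *If $w\preceq w'$, then $\delta_S(w')\le\delta_S(w)$.*
2. *If $\delta_S(w)=k<\infty$, then $w$ has a subword $u$ with $|u|\le2k+1$ and $\delta_S(u)=k$.*
3. *If $\delta_S$ takes a finite value $k\ge1$, then it takes the value $k-1$.*

*Proof.* (1) We have $wz\preceq w'z$ for every $z\in S^*$.

(2) Take $z\in S^*$ and a run of length $k$ from $wz$ to a final word. Let $u$ consist of the used letters of $w$. Lemma 3 gives $\delta_S(u)\le k$, and (1) gives equality.

(3) Let the first step of such a run lead to $u$, so that $\delta_S(u)\le k-1$. For any $z'\in S^*$, the same step leads from $wzz'$ to a word $u'$. This word differs from $uz'$ only in that the appended letter, if any, comes after $z'$. Since $z'$ contains no messages, $uz'\preceq u'$. Hence $k\le1+\delta(u')\le1+\delta(uz')$, and so $\delta_S(u)\ge k-1$. ∎

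The next lemma is where we exploit the sender's inability to choose a recipient. Its bound does not depend on $k$.

**Lemma 5 (Few processes).** *Suppose that for every supply $S'\supsetneq S$, all finite values of $\delta_{S'}$ are at most $K$. Let $K<k<\infty$, and let $v$ be a shortest word with $\delta_S(v)=k$. Then each letter of $E$ occurs at most $(2K+1)(|M|+1)$ times in $v$.*

*Proof.* Put $T=2K+1$. Suppose that $e=(q,X)$ occurs at least $T$ times, and let $p_1,\dots,p_T$ be its leftmost occurrences, in order. Define
$$Y=X\cup\{m\in M\mid m\text{ occurs at least }T\text{ times to the right of }p_T\},\qquad e'=(q,Y).$$

*Step 1: $e'\in S$.* Otherwise $S'=S\cup\{e'\}$ is a larger supply. As $\delta_{S'}(v)\le k$ is finite, it is at most $K$. Take $z\in S'^*$ and a run $\rho$ of length at most $K$ from $vz$ to a final word. Let $z_0\in S^*$ be $z$ with its copies of $e'$ erased. We replay $\rho$ from $vz_0$.

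The run uses at most $T$ occurrences in all. The used copies of $e'$ in $z$ can therefore be mapped to distinct *unused* occurrences among $p_1,\dots,p_T$. All other used processes are mapped to themselves, and their old receptions are served as before.

An old reception by an erased copy of $e'$ concerns some $m\in Y$, since no message of $vz$ lies to its right. If $m\in X$, the credit of the image $p_i$ covers it. If $m\in Y\setminus X$, there are at least $T$ occurrences of $m$ to the right of $p_T$. Since $\rho$ has at most $K<T$ receptions altogether, each such reception can be assigned an occurrence that serves no other reception.

Lemma 3 now gives $\delta_S(v)\le K$, a contradiction.

*Step 2: the remaining copies of $e$.* Take $z\in S^*$ and a run of length $k$ from $vz$ to a final word. Let $p$ be an occurrence of $e$ in $v$ to the right of $p_T$. We claim that $p$ deletes a letter of $v$ that is not in $Y$.

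If not, all old receptions of $p$ concern messages in $Y$. Let $v^-$ be $v$ without $p$. The run can then be replayed from $v^-ze'$, with the last letter in the role of $p$. Since $e'\in S$, we get $\delta_S(v^-)\le k$. Lemma 4(1) gives equality, contradicting the choice of $v$. This proves the claim.

At most $(T-1)|M|$ messages outside $Y$ lie to the right of $p_T$, and each is deleted at most once. So $e$ occurs at most $T+(T-1)|M|\le T(|M|+1)$ times. ∎

A word with boundedly many processes is described, up to $\preceq$, by its sequence of processes and a vector of bounded dimension that counts the messages between them. The length bounds for Dickson's lemma then limit the values of $\delta_S$ to an Ackermannian function of $K$. Descending from $S=E$ to $S=\emptyset$ gives the upper bound.

**Theorem 2 (Short runs).** *There is a constant $c$ such that, in every ACS, a goal that is reachable under the private semantics is reachable in at most $F_{\omega+1}(2^{|Q|+|M|+1}+c)$ steps.*

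The proof is given in Appendix B.

## 5. Generating Hard Instances

We describe the hard instances in a small sequential language.

**Definition 4 (Pool program).** A *pool program* has finitely many *counters*, holding natural numbers, and *pools*, holding finite multisets of natural numbers. Initially the counters are zero and the pools are empty. The program is a nondeterministic finite automaton over these instructions:

- `inc c` adds one to `c`, or does nothing;
- `dec c` subtracts one from `c`, and blocks if `c` is zero;
- `reset c` sets `c` to zero;
- `new A` adds an entry $0$ to the pool `A`;
- `put A` adds one to an arbitrary entry of `A`, or does nothing;
- `take(A,c)` removes an arbitrary entry from `A` and sets `c` to any value not exceeding it, and blocks if `A` is empty.

An execution is *complete* if it ends in the final control state.

We write programs as regular expressions where convenient.

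**Lemma 6.** *From a pool program one can compute, in polynomial time, an ACS with one pid-class whose goal is reachable under the private semantics if and only if the program has a complete execution.*

*Proof.* Each counter $c$ is held by a *keeper* process, and each entry of a pool $A$ by a *cell* process. They behave as follows and then terminate:
$$\begin{aligned}
\mathsf{keeper}_c:&\quad(?\mathsf{dec}_c\,;\,?\mathsf{tok}_c\,;\,!\mathsf{ok})^*\,;\,?\mathsf{kill}_c\,;\,!\mathsf{ok}\\
\mathsf{cell}_A:&\quad?\mathsf{take}_{A,c}\,;\,(?\mathsf{tok}_A\,;\,!\mathsf{tok}_c)^*\,;\,!\mathsf{ok}\qquad\text{(one branch for each }c).
\end{aligned}$$
The initial process is a *controller*. It spawns one keeper for each counter, runs the program as in the table, and enters the goal.

| Instruction | Controller actions |
|---|---|
| `inc c` | $!\mathsf{tok}_c$ |
| `dec c` | $!\mathsf{dec}_c;\ ?\mathsf{ok}$ |
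| `reset c` | $!\mathsf{kill}_c;\ ?\mathsf{ok};\ \nu\,\mathsf{keeper}_c$ |
| `new A` | $\nu\,\mathsf{cell}_A$ |
| `put A` | $!\mathsf{tok}_A$ |
| `take(A,c)` | those of `reset c`, then $!\mathsf{take}_{A,c};\ ?\mathsf{ok}$ |

Between instructions, no request or reply is pending, and each counter has exactly one keeper that has not been killed. The value of $c$ is the number of $\mathsf{tok}_c$ in that keeper's mailbox. The entries of $A$ are the numbers of $\mathsf{tok}_A$ held by the cells of $A$ not yet taken.

A token delivered to any other process is never read, which is the "does nothing" alternative. A request or reply delivered to a process that cannot handle it leaves the controller waiting forever. So does a decrement at zero. Hence the possible effects of each finished table row are exactly those of its instruction. ∎

**Sorted vectors.** We identify a pool of $N$ entries with the *sorted* vector $a_1\le\dots\le a_N$ of its entries. To write a sorted vector into a pool, we start with its largest entry.

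**Lemma 7 (Misdelivery).** *Let $\boldsymbol\sigma\in\mathbb N^N$ be sorted. Starting from an empty pool, execute `new` followed by $\sigma_i$ instructions `put`, for $i=N,N-1,\dots,1$. The resulting pool $\mathbf b$ satisfies $\mathbf b\le_{\rm lex}\boldsymbol\sigma$, and equality is possible.*

*Proof.* The $i$ entries created last can receive only the last $\sigma_1+\dots+\sigma_i$ increments. So $b_1+\dots+b_i\le\sigma_1+\dots+\sigma_i$ for every $i$. At the first position where the vectors differ, this forces $b_i<\sigma_i$. Equality results when every `put` increments the newest entry. ∎

**Counting down.** Let $\mathbf a\ne\mathbf 0$ be sorted, with largest entry $\lambda\le x$ first occurring at position $j$. The *countdown step* is
$$\big((a_1,\dots,a_{j-1},\lambda,\dots,\lambda),\ x\big)\ \longmapsto\ \big((a_1,\dots,a_{j-1},\lambda-1,x+1,\dots,x+1),\ x+1\big).\tag{1}$$
For example, from $((1,1,1),1)$ the vectors visited are $(0,2,2)$, $(0,1,3)$, $(0,1,2)$, $(0,1,1)$, $(0,0,6)$, and so on, until $\mathbf 0$ is reached with $x=12$. Let $\mathbf 1$ be the all-ones vector. From $(\mathbf 1,1)$ in dimension $N$, the final $x$ is Ackermannian in $N$ (Lemma 9).

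**Macros.** Each counter `c` has a shadow `c'`, used only in the following macros.

```
tick c      =  dec c; inc c'
restore c   =  reset c; (dec c'; inc c)*; reset c'
for c do S  =  (tick c; S)*; restore c
cap(c,d)    =  for c do dec d
emit B      =  new B; for y do put B
```

Suppose that `c'` is zero, and that $k$ ticks of `c` are followed by `restore c`, with no other change to `c` or `c'`. Then `c'` is zero again, and
$$\mathtt c_{\rm after}\le k\le\mathtt c_{\rm before},\tag{2}$$
with equalities possible. So `cap(c,d)` leaves in `c` at most the minimum of the old values of `c` and `d`, and it can leave exactly that minimum. The *size* of an `emit` is the number of `put` instructions it executes.

**Passes.** The counter `n` holds the dimension $N$. The pass `Fwd` performs step (1) while moving the vector from one pool to another. The pass `Bwd` performs its inverse.

```
Copy(A,B) = (tick n; take(A,v); cap(y,v); emit B)*; restore n

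Fwd(A,B)  = inc x; reset y; for x do inc y;              (f1)
            tick n; take(A,u);                           (f2)
            (tick n; take(A,v); cap(u,v); emit B)*;      (f3)
            dec u; cap(y,u); emit B;                     (f4)
            Copy(A,B)

Bwd(A,B)  = tick n; take(A,y); inc y; emit B;            (b1)
            (tick n; take(A,v); cap(x,v); emit B)*;      (b2)
            dec y; dec x;                                (b3)
            Copy(A,B)

Init      = (tick n; new A; put A)*; restore n; inc x
Check     = (tick n; take(A,v); dec v)*; restore n; dec x
```

**Levels.** Let $\mathcal C$ be a Minsky machine, let $d\in\mathbb N$, and put $h=d+1$. The program has levels $0,\dots,h$, each with its own variables, except that *the counter `x` of level $l$ is the counter `n` of level $l+1$*. For $l<h$,

```
Level(l)  = Init; (Fwd(A,B); Fwd(B,A))*;
            Level(l+1);
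            (Bwd(A,B); Bwd(B,A))*; Check
```

`Level(h)` runs $\mathcal C$ with its own `n` as a budget, as in [12]. An increment of a machine counter `c` becomes `dec n; inc c`. A decrement becomes `dec c; inc n`, and a zero test becomes `reset c`. At the halting state, it executes `(dec c; inc n)*` for each machine counter `c`.

The whole program executes `inc n` $d+3$ times, then `Level(0)`, and then `dec n` $d+3$ times, where `n` belongs to level $0$.

A pass may stop early and leave entries behind, and we make no claim about the values computed afterwards. By (2), however, such a pass permanently lowers `n`. The enclosing levels, and ultimately the closing decrements, detect that loss.

**Theorem 3 (Simulation).** *From a Minsky machine $\mathcal C$ and a number $d$ in unary, one can compute in polynomial time an ACS with one pid-class such that, under the private semantics:*

1. *if $\mathcal C$ halts and its counters always sum to at most $F_{\omega+1}(d)$, then the goal is reachable;*
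2. *if the goal is reachable, then $\mathcal C$ halts.*

The proof is given in Appendix C.

*Proof of Theorem 1.* For membership, apply Lemma 1, compute the bound of Theorem 2, and guess a run of at most that length. This suffices by (F1). Hardness follows from (F2) and Theorem 3 with $d=|\mathcal C|$. ∎

## 6. Consequences and Limitations

**No exact translation.** One might hope to remove the false alarms caused by merging by building a larger VAS. Even an Ackermannian construction cannot do this in general.

**Corollary 1.** *For no constant $c$ is there a reduction running in time $F_\omega^c$ from private-semantics coverability to coverability for VAS or reset nets. Nor is there such a reduction from $\nu$-Petri net coverability to private-semantics coverability.*

*Proof.* Coverability for reset nets is in $\mathbf F_\omega$ [4], and for $\nu$-Petri nets it is $\mathbf F_{\omega\cdot2}$-hard [6]. With Theorem 1, either reduction would contradict (F3). ∎

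**Empty mailboxes.** Lemma 6 also transfers the standard undecidability argument for exact reachability with fresh names [10].

**Corollary 2.** *Under the private semantics, it is undecidable whether an ACS with one pid-class can reach its goal with all mailboxes empty.*

*Proof.* Take a Minsky machine, replace its zero tests by resets, and finish with `(dec c)*` for each counter. In the ACS of Lemma 6, a lost increment or a reset of a nonzero counter leaves a token unread forever. A faithful halting run can leave all mailboxes empty. ∎

**Limitations.** The results concern unordered mailboxes and sends addressed to classes. They do not cover Erlang's message ordering, or the passing of individual process identifiers. The lower bound is for arbitrary ACS, and says nothing about how often hard instances arise from real programs. We have not determined the complexity of termination or boundedness.

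## 7. Related Work

**Actor models.** ACS and their VAS semantics are due to D'Osualdo, Kochems and Ong [2]. They note that mailboxes are merged, and suggest Meyer's depth-bounded processes [8] as a remedy; D'Osualdo and Ong [3] develop that direction. It keeps names, and so changes the model, whereas we keep the ACS and change only its semantics.

The closest semantic precedent is due to de Boer, Jaghoori, Laneve and Zavattaro [1]. They let a message be enqueued at any actor of the addressed class, in order to prove decidability results for stateless actors with FIFO queues.

**Nets with names.** VAS coverability is EXPSPACE-complete by Lipton [7] and Rackoff [9]. Rosa-Velardo and de Frutos-Escrig [10] study $\nu$-Petri nets and simulate a reset by abandoning a name. Our keepers are the same device.

Lazić and Schmitz [6] prove $\mathbf F_{\omega\cdot2}$-completeness of coverability for these nets, which was the best upper bound available for our problem. Their analysis tracks which kinds of names are present in unbounded number, and our supplies play a similar role. In a $\nu$-Petri net there are infinitely many such kinds. Lemma 5 shows that finitely many suffice here, and this accounts for the drop to $\omega+1$. The word semantics can also be viewed as a net with ordered data, but the general bound for those is $\mathbf F_{\omega^{\omega^\omega}}$ [5].

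**Fast-growing bounds.** We take from Schnoebelen [12] the scheme of computing a budget, running a machine within it, and then undoing the computation. The sorted encoding is what makes this scheme tolerate misdelivery. Lemma 8 below is a simple form of the length bounds of Figueira, Figueira, Schmitz and Schnoebelen [4], included to keep the estimates self-contained.

**Conclusion.** Giving each process of an ACS its own unordered mailbox keeps coverability decidable, but moves it from EXPSPACE to exactly $\mathbf F_{\omega+1}$. The increase needs no process identifiers and only one pid-class. It comes from the fact that a new process starts with an empty mailbox.

## A. Fast-Growing Estimates

A sequence in a disjoint union of copies of $\mathbb N^D$ is *bad* if no element is componentwise at most a later element of the same copy.

**Lemma 8.** *Let $n\ge\max(r,D,1)$. If $\mathbf x_0,\dots,\mathbf x_{L-1}$ is a bad sequence in $r$ copies of $\mathbb N^D$ with $\|\mathbf x_i\|\le n+2i$, then $n+L\le F_{D+3}(n)$.*

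*Proof.* We first prove a claim, for every $n$, by induction on $k$:

> If $\mathbf c_0>_{\rm lex}\dots>_{\rm lex}\mathbf c_{t-1}$ in $\mathbb N^k$ and $\|\mathbf c_i\|\le F_2^i(n)$, then $F_2^t(n)\le F_{k+2}(n)$.

For $k=0$ we have $t\le1$. In dimension $k+1$, the sequence splits into at most $n+1$ blocks with constant first entry. By induction, a block of length $t'$ starting at index $i$ satisfies $F_2^{i+t'}(n)\le F_{k+2}(F_2^i(n))$. Hence $F_2^t(n)\le F_{k+2}^{n+1}(n)=F_{k+3}(n)$.

A *box* of dimension $j$ is a subset of one copy of $\mathbb N^D$ obtained by fixing $D-j$ coordinates. At stage $i$ we keep a list of boxes that together contain $\mathbf x_i,\dots,\mathbf x_{L-1}$. At stage $0$ it consists of the $r$ copies.

To pass to stage $i+1$, pick a listed box containing $\mathbf x_i$. Every later element in that box is smaller than $\mathbf x_i$ in some free coordinate. So the box can be replaced by at most $D\|\mathbf x_i\|$ boxes of dimension one less, or by none if its dimension is $0$.

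Let $\mathbf c_i\in\mathbb N^{D+1}$ count the boxes at stage $i$ by dimension, highest first. Then $\mathbf c_0>_{\rm lex}\dots>_{\rm lex}\mathbf c_L$. Put $n_i=F_2^i(n)$. Since $F_2(y)=2^{y+1}(y+1)-1\ge y^2+2y$, we have $n_i\ge n+2i$. Also $\|\mathbf c_0\|=r\le n_0$, and inductively
$$\|\mathbf c_{i+1}\|\le\|\mathbf c_i\|+D\|\mathbf x_i\|\le n_i+n_i^2\le n_{i+1}.$$
The claim gives $n+L\le F_2^{L+1}(n)\le F_{D+3}(n)$. ∎

**Lemma 9.** *For $N\ge3$, the countdown (1) from $(\mathbf 1,1)$ in dimension $N$ reaches a pair $(\mathbf 0,x)$ with $x\ge F_\omega(N-3)+4$.*

*Proof.* Define $g_0(y)=y+2$ and $g_{k+1}(y)=g_k^{y+1}(0)$. Each $g_k$ is increasing, with $g_k(0)=2$ and $g_k(y)\ge y+2$. We prove by induction on $k\le N$:

> Suppose that the last $k$ entries all equal $x=c+y$, where $c$ is the entry preceding them ($c=0$ if $k=N$). Then the countdown reaches a pair in which these entries equal $c$, the others are unchanged, and $x=c+g_k(y)-2$.

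For $k=0$ no step is needed. For $k+1$, call the first of the $k+1$ entries the pivot, and proceed in rounds $i=0,\dots,y$. At the start of round $i$, the pivot is $c+y-i$ and the last $k$ entries equal $x=(c+y-i)+g_k^i(0)$. This holds for $i=0$.

The induction hypothesis lowers the last $k$ entries to the value of the pivot, with $x=(c+y-i)+g_k^{i+1}(0)-2$. If $i<y$, the pivot is now the first maximal entry, and one more step begins round $i+1$. If $i=y$, we have reached the required pair.

The final value from $(\mathbf 1,1)$ is therefore $g_N(1)-2$. To estimate it, note that $g_k(2y)\ge2F_k(y)$. This is clear for $k=0$, and inductively
$$g_{k+1}(2y)=g_k^{y+1}(g_k^y(0))\ge g_k^{y+1}(2y)\ge2F_k^{y+1}(y)=2F_{k+1}(y).$$
Moreover $g_{k+1}(1)=g_k(2)$ and $g_{k+1}(2)=g_k(g_k(2))$. The latter gives $g_k(2)\ge2k+4$. Thus
$$g_N(1)=g_{N-2}(g_{N-2}(2))\ge g_{N-2}(2N)\ge2F_{N-2}(N)\ge2F_\omega(N-3)+6.\qquad∎$$

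## B. Proof of Theorem 2

Put $s=|Q|+|M|$, so that $|E|\le2^s$. Let $K_i=F_\omega^{2i}(s+c)$, for a constant $c$ chosen below. We show by induction on $i$ that if $|E\setminus S|\le i$, then every finite value of $\delta_S$ is at most $K_i$. For $i=0$ this holds because $\delta_E=0$.

Let $|E\setminus S|\le i+1$, put $K=K_i$, and suppose that $\delta_S$ takes a finite value $K+L$ with $L\ge1$. By Lemma 4(3), for each $0\le j<L$ there is a word at distance $K+1+j$ for $\delta_S$. Let $v_j$ be a shortest such word. Lemma 4(2) gives $|v_j|\le2K+3+2j$. By the induction hypothesis and Lemma 5, $v_j$ has at most
$$b=|E|(2K+1)(|M|+1)$$
process letters.

Encode $v_j$ by its sequence of process letters, together with the number of occurrences of each message in each of the at most $b+1$ gaps they delimit. After padding with zeros, this is an element $\mathbf x_j$ of one of $r=(|E|+1)^b$ copies of $\mathbb N^D$, where $D=(b+1)|M|$.

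The sequence $(\mathbf x_j)$ is bad. Indeed, if $j<j'$ and $\mathbf x_j\le\mathbf x_{j'}$ in the same copy, then $v_j\preceq v_{j'}$. Lemma 4(1) would give $\delta_S(v_{j'})\le\delta_S(v_j)$, which is false.

Put $n=\max(r,D+2,2K+3)$. Lemma 8 yields
$$K+L\le n+L\le F_{D+3}(n)\le F_{n+1}(n)=F_\omega(n).$$
Since $s\le K$, the number $n$ is bounded by a fixed elementary function of $K$, independent of the ACS. Choose $c$ so that $F_\omega$ dominates this function on all arguments from $c$ on. As $K\ge c$, we obtain $n\le F_\omega(K)$, and so $K+L\le F_\omega^2(K)=K_{i+1}$. This completes the induction.

Finally take $S=\emptyset$. By Lemma 2, a reachable goal is reachable in at most
$$K_{|E|}=F_\omega^{2|E|}(s+c)\le F_{\omega+1}(2^{s+1}+c)$$
steps. ∎

## C. Proof of Theorem 3

The pool program of Section 5 has size polynomial in $|\mathcal C|+d$. By Lemma 6, it suffices to prove both claims for its complete executions.

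### C.1 A potential

Fix a dimension $N$. For a sorted $\mathbf a\in\mathbb N^N$, let $\Phi(\mathbf a,x)$ be $x$ plus the greatest length $L$ of a chain of sorted vectors
$$\mathbf a>_{\rm lex}\mathbf s_1>_{\rm lex}\dots>_{\rm lex}\mathbf s_L\qquad\text{with }\|\mathbf s_i\|\le x+i .$$
This is finite by König's lemma. The function $\Phi$ is nondecreasing in $\mathbf a$ for $\le_{\rm lex}$, and *strictly* increasing in $x$. It satisfies
$$\Phi(\mathbf a,x)=\max\big(\{x\}\cup\{\Phi(\mathbf s,x+1)\mid\mathbf s\text{ sorted},\ \mathbf s<_{\rm lex}\mathbf a,\ \|\mathbf s\|\le x+1\}\big).\tag{3}$$

**Lemma 10.** *Suppose that `Fwd(A,B)` or `Bwd(A,B)` starts with $\mathbf a\in\mathbb N^N$ in `A`, with `B` empty, and with value $x$ in `x`. Suppose that it finishes after exactly $N$ ticks of `n`. Then it leaves `A` empty, a vector $\mathbf a'\in\mathbb N^N$ in `B`, and a value $x'$ in `x`, with $\Phi(\mathbf a',x')\le\Phi(\mathbf a,x)$.*

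*Proof.* Either pass executes equally many takes, emits and ticks of `n`, so it empties `A`. Let $\sigma_N,\dots,\sigma_1$ be the sizes of its emits, in order of execution. The counter `y` is never raised after the first emit begins, other than by its own `restore`. By (2), the vector $\boldsymbol\sigma$ is therefore sorted. Lemma 7 gives $\mathbf a'\le_{\rm lex}\boldsymbol\sigma$.

We use two observations. First, within `Copy`, the entry taken just before an emit of size $\sigma_i$ is at least $\sigma_i$. Second, if a sorted vector $\mathbf t$ is componentwise at most some rearrangement of $\mathbf a$, then $\mathbf t\le\mathbf a$, because at least $N-i+1$ entries of $\mathbf a$ are at least $t_i$.

*Case `Fwd`.* Line (f1) ensures that $\|\boldsymbol\sigma\|\le x+1$ and $x'\le x+1$. Let the emit in (f4) have index $j$. Lines (f2) and (f3) then take $N-j+1$ entries. Each is at least the value of `u` at the start of (f4), and this value is at least $\sigma_j+1$. By the two observations,
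$$\boldsymbol\sigma<_{\rm lex}(\sigma_1,\dots,\sigma_{j-1},\sigma_j+1,\dots,\sigma_j+1)\le\mathbf a .$$
By (3), $\Phi(\mathbf a',x')\le\Phi(\boldsymbol\sigma,x+1)\le\Phi(\mathbf a,x)$.

*Case `Bwd`.* Let $\lambda$ be the entry taken in (b1), and let the last emit before (b3) have index $j$. Let $X$ be the value of `x` at the start of (b3), so that $X\le x$ and $x'=X-1$. All sizes are at most $\lambda+1$. Because of `dec y`, we also have $\sigma_i\le\lambda$ for $i<j$. Define
$$\mathbf t=(\sigma_1,\dots,\sigma_{j-1},\lambda+1,\dots,\lambda+1),\qquad\mathbf r=(\sigma_1,\dots,\sigma_{j-1},\lambda,X,\dots,X).$$
Then $\mathbf a'\le_{\rm lex}\boldsymbol\sigma\le\mathbf t$. The $N-j$ entries taken in (b2) are at least $X$, so $\mathbf r$ is at most a rearrangement of $\mathbf a$. Let $\hat r_i=\min(r_i,X)$. The vector $\hat{\mathbf r}$ is sorted, and hence $\hat{\mathbf r}\le\mathbf a$.

Take any sorted $\mathbf s<_{\rm lex}\mathbf a'$ with $\|\mathbf s\|\le X$. Then $\mathbf s<_{\rm lex}\mathbf t$. These two vectors first differ at a position at most $j$, since a sorted vector that agrees with $\mathbf t$ up to position $j$ is at least $\mathbf t$. If they first differ before $j$, then $\mathbf s<_{\rm lex}\mathbf r$. If they first differ at $j$, then $\mathbf s\le\mathbf r$. In both cases $\mathbf s\le_{\rm lex}\mathbf r$.

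It follows that $\mathbf s\le_{\rm lex}\hat{\mathbf r}$. Otherwise, at their first difference $i$ we would have $X\ge s_i>\hat r_i$. As $\hat{\mathbf r}$ is sorted, it would then agree with $\mathbf r$ up to position $i$, giving $\mathbf s>_{\rm lex}\mathbf r$.

So $\mathbf s\le_{\rm lex}\mathbf a$, and therefore $\Phi(\mathbf s,X)\le\Phi(\mathbf a,x)$. Since also $X-1\le\Phi(\mathbf a,x)$, equation (3) gives $\Phi(\mathbf a',X-1)\le\Phi(\mathbf a,x)$. ∎

### C.2 Soundness

**Lemma 11.** *Consider a finished execution of `Level(l)` that starts with value $N$ in its counter `n`, and with all other variables of levels $l,\dots,h$ zero or empty. At the end, `n` is at most $N$. If it equals $N$, then $\mathcal C$ halts.*

*Proof.* We use downward induction on $l$.

*Case $l=h$.* The sum of `n` and the machine counters starts at $N$. No simulated instruction, and no iteration of a closing loop, increases it. If `n` ends at $N$, then no increment was lost and every reset was applied to a zero counter. The execution thus follows a halting run of $\mathcal C$.

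*Case $l<h$.* The counter `n` changes only through the ticks and restores of `Init`, the passes and `Check`. By (2), none of these increases it. Suppose that it ends at $N$. Then each of them makes exactly $N$ ticks.

By Lemma 7, `Init` leaves a vector $\mathbf a\le_{\rm lex}\mathbf 1$ of dimension $N$, with $x\le1$. So the potential starts at most at $\Phi(\mathbf 1,1)$. Lemma 10 applies to each pass in turn, so no pass increases it. `Level(l+1)` is executed once, from a state of the kind assumed in this lemma. It does not touch the pools of level $l$, and by induction it does not increase `x`. So it does not increase the potential either.

`Check` takes all $N$ entries and verifies that each is positive, and that `x` is positive. Just before `Check`, the potential is therefore at least $\Phi(\mathbf 1,1)$. Hence it never decreased. Since $\Phi$ is strictly increasing in $x$, the execution of `Level(l+1)` left `x` unchanged. This `x` is the counter `n` of level $l+1$, so $\mathcal C$ halts by induction. ∎

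In a complete execution of the whole program, `Level(0)` starts with `n` at most $d+3$ and ends with `n` at least $d+3$. By Lemma 11 the two values are equal, and $\mathcal C$ halts. This proves claim 2.

### C.3 Completeness

We now let every increment succeed, every `put` go to the newest entry, every `take` transfer the full value, and every `for` and `restore` loop run as long as possible.

Then `Fwd` can perform step (1) exactly. Line (f1) sets `x` and `y` to $x+1$. Lines (f2) and (f3) take the $N-j+1$ copies of $\lambda$ and emit $N-j$ copies of $x+1$. Line (f4) emits $\lambda-1$. Finally `Copy` transfers $a_{j-1},\dots,a_1$, in this order.

Likewise `Bwd` can undo step (1). Line (b1) takes $\lambda-1$ and emits $\lambda$. Line (b2) exchanges the $N-j$ copies of $x+1$ for copies of $\lambda$. Line (b3) sets `y` to $\lambda-1$ and `x` to $x$, and `Copy` transfers the rest as before. Both passes preserve `n`.

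Suppose that a level $l<h$ starts with $N_l\ge3$ in `n`. `Init` produces $(\mathbf 1,1)$. Perform the largest even number of countdown steps, which omits at most one step. By Lemma 9, the next level starts with a value
$$N_{l+1}\ge F_\omega(N_l-3)+3 .$$
As $N_0=d+3$ and $h=d+1$, we obtain
$$N_h\ge F_\omega^{d+1}(d)+3>F_{\omega+1}(d).$$

Under the hypothesis of claim 1, this budget suffices for `Level(h)` to follow the halting run of $\mathcal C$ and return `n` to $N_h$. Each enclosing level in turn then undoes its countdown steps, arrives at $(\mathbf 1,1)$, and passes `Check` with its own `n` unchanged. The closing $d+3$ decrements succeed, which proves claim 1. ∎
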